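# SPARSE SPECTRAL FACTORIZATION IN ANALYTIC DICTIONARIES: GENERIC UNICITY AND ITS EXCEPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A train of equally spaced spikes is, as a rule, not determined by its autocorrelation. We ask which other sparse models share this defect, and answer the question for all atoms with real-analytic Fourier transforms, in any dimension. For $K\ge 3$ linearly independent atoms, almost every linear combination is determined by its autocorrelation, up to trivial ambiguities, exactly when the autocorrelation supplies more linearly independent equations than there are degrees of freedom. The $K$ atoms may be unknown members of a countable dictionary. With complex coefficients, the only exceptions are uniform supports that have been filtered and warped by an all-pass function. With real atoms and real coefficients, there is exactly one further family.

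***Index Terms*** — Phase retrieval, sparse spectral factorization, dictionaries, frequency warping, monodromy

## 1. INTRODUCTION

Spectral factorization recovers a signal from its autocorrelation, or equivalently from the magnitude of its Fourier transform. For a finite sequence the solution is far from unique, since any root of the $z$-transform can be reflected in the unit circle. A common remedy is to assume that the signal combines only a few atoms of a dictionary. Its Fourier transform is then

$$f(\omega)=\sum_{k=1}^{K}x_kf_k(\omega), \tag{1}$$

and we wish to find the atoms $f_k$ and the coefficients $x_k$ from $|f|$.

Lu and Vetterli [1] studied this problem for spikes on the integers. They observed that sparsity is of no help when the spikes are equally spaced, because (1) is then a general polynomial in a single delay. Their sufficient condition for unicity asks that almost every vector in a certain subspace be determined by its magnitudes, up to a constant phase and conjugation.

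This raises a converse question. *Among all linear models, not only those spanned by spikes, which ones behave like a uniform support?* Wavelets, splines, Gaussians of different widths and damped exponentials all lead to models of the form (1), and each could conceivably have ambiguities of its own.

Earlier answers concern either spikes or generic models. Jaganathan, Oymak and Hassibi [2] proved unicity for almost all signals with a nonuniform support on the integers. Off the grid, there are results for supports without repeated differences [3, 4]. Hayes [5] treated multidimensional arrays by an irreducibility argument. Edidin [6] described the group of root reflections and permutations, and reduced generic unicity on a subvariety of sequences to finding one suitable signal in it. For general bases and priors [7, 8], and for general quadratic measurements [9], one equation more than the number of unknowns is enough, provided that the basis, prior or measurements are generic. Such results do not decide the case of a prescribed dictionary. The same count was conjectured for periodic spike trains in [10].

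We make no genericity assumption on the atoms. Our contributions are the following.

1. *Unicity*: In Section 2 we prove that one spare equation suffices in **every** finite-dimensional space of analytic functions on a connected domain (Theorem 1). Almost every element is then determined by its magnitude, up to trivial ambiguities, even against a competing model with no more degrees of freedom.

2. *The exceptions*: In Section 3 we list the models that have no spare equation, for complex coefficients and for real signals (Theorem 2). For $K\ge3$ they are ambiguous on sets of positive measure, so a rank computation decides unicity (Corollary 1).

The main tool is the monodromy theorem for hyperplane sections of a curve [13, 14]. We use it to show that one nontrivial ambiguity of a generic signal produces so many others that the Zariski closure of the set of power spectra is a linear space. That a product of two function spaces has minimal dimension only for geometric progressions is known [11, 12], and the complex half of Theorem 2 is a form of this fact. The new points are that ambiguity forces minimal dimension, and the list for real signals.

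## 2. ON THE UNICITY OF SPECTRAL FACTORIZATION IN A SUBSPACE

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^D$ be open and connected. Let $\mathbb L$ be the field of quotients of complex-valued real-analytic functions on $\Omega$. It contains the Fourier transform of every compactly supported or exponentially decaying signal. We call $u\in\mathbb L$ *all-pass* if $u\bar u=1$.

A *model* is a nonzero finite-dimensional real-linear subspace $V\subset\mathbb L$. It is *complex* if $jV=V$, where $j=\sqrt{-1}$. We write $E$ for the complex span of $V$, and use primes for the objects attached to a second model $V'$. The numbers of degrees of freedom and of independent equations are

$$d(V)\stackrel{\rm def}{=}\begin{cases}\dim_{\mathbb R}V-1,&V\text{ complex},\\ \dim_{\mathbb R}V,&\text{otherwise},\end{cases}\qquad \rho(V)\stackrel{\rm def}{=}\dim_{\mathbb R}\operatorname{span}\{|f|^2:f\in V\}.$$

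**Definition 1** *A* companion *of a nonzero $f\in V$ in $V'$ is an $f'\in V'$ with $|f'|=|f|$. It is* trivial *if, for some $u\in\mathbb L$,*

$$f'=uf\ \text{ and }\ uE=E',\qquad\text{or}\qquad f'=u\bar f\ \text{ and }\ u\bar E=E'. \tag{2}$$

The factor $u$ is all-pass. In each alternative it depends, up to a constant, only on the two models. Indeed, if $uE=u_1E$, then multiplication by $u/u_1$ has an eigenvector in $E$, so $u/u_1$ is constant. For $V'=V$, the trivial companions therefore come from a constant phase and at most one fixed conjugation symmetry.

**Example 1** *Let $G\neq0$, and let $B$ be a nonconstant all-pass function. We call*

$$V=\{G\,P(B):\ P\text{ a polynomial},\ \deg P\le K-1\} \tag{3}$$

*a* warped uniform *model. The roots of $P$ can be reflected without leaving $V$. A uniform support has $B=e^{-jM\omega}$. Any $K$ distinct damped exponentials $\alpha_k^n$, $n\ge0$, also span such a model, with $B=e^{-j\omega}$ and $G=\prod_k(1-\alpha_kB)^{-1}$. So do the first $K$ Hermite functions, with $B=(1-j\omega)/(1+j\omega)$.*

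### 2.2. A Sufficient Condition for Unicity

**Theorem 1** *Let $V$ and $V'$ be models with*

$$d(V')\le d(V)<\rho(V).$$

*Then, for almost every $f\in V$, every companion of $f$ in $V'$ is trivial.*

We first translate the problem into geometry. If $\dim E=1$, then $\rho=d=1$, so we assume $\dim E\ge2$. Choose a real basis $f_1,\dots,f_r$ of $V$. For $x\in\mathbb C^r$, put

$$F_x=\sum_kx_kf_k,\qquad \tilde F_x=\sum_kx_k\bar f_k .$$

The map $x\mapsto(F_x,\tilde F_x)$ is injective, and $F_x\tilde F_x=|F_x|^2$ for real $x$. Let $\mathcal A$ be the projective variety obtained as the Zariski closure of the points $[F_x\tilde F_x]$. It is irreducible, and it spans a projective space of dimension $\rho-1$.

Let $Z$ be a smooth projective variety whose function field is generated by $E,\bar E,E',\bar E'$. By resolution of singularities, we may assume that

$$\varphi_1=[f_1:\dots:f_r],\qquad \varphi_2=[\bar f_1:\dots:\bar f_r],$$

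and the two maps attached to $V'$, are morphisms on $Z$. The images $C_i=\varphi_i(Z)$ are complex conjugates of each other, so they have the same dimension and degree.

Let $H_x\subset\mathbb P^{r-1}$ be the hyperplane with coefficients $x$. When $F_x\tilde F_x\ne0$, put $\Delta_i(x)=\varphi_i^*H_x$. These are nonzero effective divisors. They differ from the divisors of $F_x$ and $\tilde F_x$ by *fixed parts*, which do not depend on $x$.

All of these varieties, maps and basis functions are defined over a countable algebraically closed field $\mathbb F\subset\mathbb C$. A point of an irreducible $\mathbb F$-variety is *generic* if it lies on no proper $\mathbb F$-subvariety. Any two generic points are conjugate under $\operatorname{Aut}(\mathbb C/\mathbb F)$, and almost every $x\in\mathbb R^r$ is generic in $\mathbb C^r$. "Independent," when said of points, means algebraically independent over $\mathbb F$.

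We use two classical theorems.

* *Bertini* (see [15, §3.3]). For generic $x$, the divisor $\Delta_i(x)$ is smooth. It is irreducible if $\dim C_i\ge2$.
* *Monodromy* ([13, Ch. III, §1], [14]). The monodromy group of the hyperplane sections of an irreducible complex projective curve of degree $n$ is the symmetric group $S_n$. It equals the Galois group of the $n$ points over the field of a generic hyperplane.

**Lemma 1** *The dimension of $\mathcal A$ is $m\stackrel{\rm def}{=}d-1$. Hence $\rho\ge d$, with equality if and only if $\mathcal A$ is a linear space.*

**Proof** Let $\Lambda=\{(F_x,\tilde F_x):x\in\mathbb C^r\}\subset E\oplus\bar E$. A nonzero product $F_x\tilde F_x$ determines $\Delta_1(x)+\Delta_2(x)$, which has finitely many splittings. The corresponding fiber of multiplication on $\Lambda$ thus lies in finitely many curves $\{(tF,\tilde F/t):t\neq0\}$.

The generic fiber has dimension one if, for generic $x$, the curve through $(F_x,\tilde F_x)$ lies in $\Lambda$. Otherwise it has dimension zero. The first case occurs exactly when $\Lambda=E\oplus\bar E$, that is, when $V=E$. So the cone over $\mathcal A$ has dimension $d$. ∎

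In Lemmas 2–5, we assume that $C_1$ and $C_2$ are curves, of degree $n$, and that $x$ is generic. The hyperplane $H_x$ meets $C_1\cup C_2$ transversally, in generic points, which we call the *roots* of $x$.

**Lemma 2** *The group $\operatorname{Aut}(\mathbb C/\mathbb F(x))$ permutes the roots as $S_n$ if $C_1=C_2$, and as $S_n\times S_n$ otherwise. Any two distinct roots are independent.*

**Proof** The first assertion needs proof only when $C_1\ne C_2$ and $n\ge2$. By biduality, the dual varieties of the two curves are distinct hypersurfaces, and neither is a hyperplane. A small loop around a general point of the first dual transposes two roots on $C_1$ and fixes those on $C_2$. The group projects onto the first factor $S_n$, so the conjugates of this transposition generate $S_n\times1$. The second factor is treated in the same way.

It follows that all ordered pairs of distinct roots on prescribed curves are conjugate, so it suffices to exhibit one independent pair. Take independent generic points $p,q$ on those curves, and a generic hyperplane $H$ through them. Then $\mathbb F(p,q,H)$ has transcendence degree $2+(r-3)=r-1$. The hyperplane contains neither curve, so $p$ and $q$ are algebraic over $\mathbb F(H)$. Hence $H$ is generic. ∎

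To a root $p$ we attach the *cluster*

$$\Gamma_p=\varphi_1^*p+\varphi_2^*p,$$

omitting the $i$th term if $p\notin C_i$. Thus

$$\Delta_1(x)+\Delta_2(x)=\sum_p\Gamma_p. \tag{4}$$

The field of definition of any component of $\Gamma_p$ has the same algebraic closure as $\mathbb F(p)$. By Lemma 2, these closures differ for different roots. Therefore *the clusters can be read off from the divisor* (4), *without knowing the model.*

Write $a=[F_x\tilde F_x]$, and call $y\in\mathbb C^r$ a *solution* if $[F_y\tilde F_y]=a$. The next lemma converts an abundance of solutions into linearity.

**Lemma 3** *Suppose that the divisor* (4) *is smooth, and that some $\varepsilon\in\{1,2\}^m$ has the following property: for any points $z_1,\dots,z_m$ in $m$ different clusters, there is a solution $y$ with $z_i\in\Delta_{\varepsilon_i}(y)$ for all $i$. Then $\mathcal A$ is linear.*

**Proof** By conjugacy, the hypotheses hold for every generic $x$. View the span of $\mathcal A$ as a linear system of divisors on $Z$, with the fixed parts removed. Passing through a given point is a hyperplane condition on this system. Take independent generic points $z_1,\dots,z_m\in Z$, and let $\Sigma$ be the intersection of $\mathcal A$ with the corresponding $m$ hyperplanes.

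The $i$th hyperplane contains no point that is algebraic over $\mathbb F(z_1,\dots,z_{i-1})$. Each successive intersection therefore lowers the dimension. Thus $\Sigma$ is finite and nonempty, and it misses every proper $\mathbb F$-subvariety of $\mathcal A$. All its points are generic.

The intersection is transversal. To see this, consider the incidence scheme in $\mathcal A\times Z^m$. It is smooth at every point over $(z_1,\dots,z_m)$, because the points of $\Sigma$ are smooth points of $\mathcal A$ and represent smooth divisors. Generic smoothness of its projection to $Z^m$ gives transversality. By Bézout's theorem, $\deg\mathcal A=|\Sigma|$.

For each point of $\Sigma$, the $z_i$ lie in different clusters, since a cluster containing $z_i$ belongs to the root $\varphi_1(z_i)$ or $\varphi_2(z_i)$. By hypothesis, $\Sigma$ is then the image, under $y\mapsto[F_y\tilde F_y]$, of

$$\{y:\ \varphi_{\varepsilon_i}(z_i)\in H_y\text{ for all }i,\ \ F_y\tilde F_y\ne0\}.$$

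This is an open subset of a linear space, so its image is irreducible. Hence $|\Sigma|=1$, and $\mathcal A$ has degree one. ∎

The group $\mathcal G=\operatorname{Aut}(\mathbb C/\mathbb F(a))$ permutes the clusters and maps solutions to solutions.

**Lemma 4** *Suppose that $C_1\neq C_2$ and that $\mathcal G$ induces all permutations of the $2n$ clusters. Then $\mathcal A$ is linear, and $\varphi_2=\sigma\circ\varphi_1$ for a birational map $\sigma$ from $C_1$ to $C_2$.*

**Proof** All clusters are conjugate. Each is therefore a generic fiber of $\varphi_1$ and also a generic fiber of $\varphi_2$. This bijection between fibers is defined over $\mathbb F$ and gives $\sigma$. It also shows that (4) is a disjoint union of smooth fibers.

Applying $\mathcal G$ to $x$, we see that the sum of any $n$ clusters is $\Delta_1(y)$ for some solution $y$. Since $m\le2(\dim E-1)\le2n$, we can choose $\varepsilon$ taking each value at most $n$ times. Lemma 3 applies. ∎

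Now suppose that $C_1=C_2=C$. Then $F_x=0$ is equivalent to $\tilde F_x=0$, and hence to $x=0$. So $V$ is not complex, $m=r-1$, and $C$ spans $\mathbb P^m$. The map $\pi:[x]\mapsto[F_x\tilde F_x]$ is a finite morphism given by quadrics. Its degree $\delta$ counts the solutions up to scale and satisfies

$$\delta\cdot\deg\mathcal A=2^m. \tag{5}$$

These facts hold whatever the dimension of $C$. When $C$ is a curve, we also have $n\ge m$.

**Lemma 5** *Suppose that $C_1=C_2=C$ and $\delta>1$. Then $\varphi_2=\sigma\circ\varphi_1$ for a birational involution $\sigma\ne\mathrm{id}$ of $C$. Each solution arises by applying $\sigma$ to a subset of the roots of $x$. The family $\mathcal N$ of subsets that occur has $\delta$ members, and consists of*

*(i) the empty set and the full set, or (ii) all sets of even size, or (iii) all sets.*

*If $\mathcal A$ is not linear, then (i) holds and $n\ge3$.*

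**Proof** For any solution $y$, the point $[y]$ is generic, and $y$ has the same clusters as $x$. Suppose that $\Gamma_p=\Gamma_q$ with $p\ne q$. Different fibers of a morphism are disjoint, so

$$\varphi_1^*q=\varphi_2^*p,\qquad \varphi_2^*q=\varphi_1^*p .$$

Thus $q$ is unique, and hence rational over $\mathbb F(p)$. The roots of $y$ determine $\Delta_1(y)$, and with it $[y]$. Since $\delta>1$, such a pair $p,q$ exists. Setting $q=\sigma(p)$ defines the required involution. The divisor (4) is now a disjoint union of $2n$ smooth fibers of $\varphi_1$.

By Lemma 2, membership in $\mathcal N$ depends only on the size of a set. Every solution $[y]$ is conjugate to $[x]$, so the same sizes are allowed for $y$. Hence $\mathcal N$ is closed under symmetric differences. If it contains a proper nonempty set, then it contains a set of size two, and therefore all even sets. This proves the trichotomy.

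If $n=m$, then $C$ is a rational normal curve, any $n$ of its points form a hyperplane section, and (iii) holds. In case (iii), and in case (ii) with $n>m$, we can prescribe freely which of any $m$ roots are moved by $\sigma$. Lemma 3 then applies with $\varepsilon=(1,\dots,1)$.

A nonlinear $\mathcal A$ therefore requires (i) and $n>m$. Since $m=1$ would force $n=1$, we get $n\ge3$. ∎

**Proof of Theorem 1** By Lemma 1, $\mathcal A$ is not linear. Let $x\in\mathbb R^r$ be generic, and let $F'_y$ be a companion of $F_x$. The generic point $a$ of $\mathcal A$ lies in $\mathcal A'$. Since $d'\le d$, we obtain $\mathcal A'=\mathcal A$ and $d'=d$.

We may assume that $y$ is generic too. The product $F'_y\tilde F'_y$ has transcendence degree $d$ over $\mathbb F$, which suffices if $V'$ is not complex. If $V'$ is complex, replace $(F'_y,\tilde F'_y)$ by $(tF'_y,\tilde F'_y/t)$, with $t$ transcendental over $\mathbb F(y)$. This does not affect (2). From here on we do not use that $x$ or $y$ is real, and the two models play symmetric roles.

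Compare divisors in $F_x\tilde F_x=F'_y\tilde F'_y$. The fixed parts are defined over $\mathbb F$. No component of the remaining parts is, since a generic hyperplane contains no $\mathbb F$-point. Hence

$$\Delta_1(x)+\Delta_2(x)=\Delta'_1(y)+\Delta'_2(y). \tag{6}$$

We claim that the companion is trivial if

$$\Delta'_1(y)\in\{\Delta_1(x),\Delta_2(x)\}. \tag{7}$$

In the first alternative, the divisor of $u=F'_y/F_x$ is defined over $\mathbb F$, and so is $u$, up to a constant. The subspace $\{w:uF_w\in E'\}$ is then defined over $\mathbb F$ and contains the generic point $x$. Thus $uE\subset E'$, and equality follows by symmetry. The second alternative is the same with $\tilde F_x$ in place of $F_x$.

*Case 1: $\dim C_1\ge2$ or $\dim C'_1\ge2$.* By Bertini's theorem, one side of (6) is a sum of two prime divisors. All four terms are nonzero, so (7) holds.

In the remaining cases all four images are curves, and $x$ and $y$ have the same clusters.

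*Case 2: $C_1\ne C_2$ and $C'_1\ne C'_2$.* The divisors $\Delta_1(x)$ and $\Delta'_1(y)$ correspond to sets $I$ and $I'$, each consisting of $n$ of the $2n$ clusters. By Lemma 2, $\mathcal G$ induces all permutations that preserve $I$, and all that preserve $I'$. If (7) fails, then $I'$ meets both $I$ and its complement, so these permutations generate $S_{2n}$. Lemma 4 makes $\mathcal A$ linear, a contradiction.

*Case 3: exactly one of the models has two distinct curves.* Lemma 2, applied to the other model, shows that $\mathcal G$ induces all permutations of the clusters. Lemma 4 again gives a contradiction.

*Case 4: $C_1=C_2$ and $C'_1=C'_2$.* By (5) and Lemma 5, $\delta=\delta'\le2$. We first show that

$$\mathbb F([x])=\mathbb F([y]). \tag{8}$$

If $\delta=1$, both fields equal $\mathbb F(a)$. Let $\delta=2$, so that $n\ge3$. Number the roots $p_i$ of $x$ and $p'_i$ of $y$ so that their clusters agree. Each $p'_i$ is algebraic over $\mathbb F(p_i)$.

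Suppose that $p'_i$ fails to be rational over $\mathbb F(p_i)$ for two indices, say $1$ and $2$. By independence, the pair $(p'_1,p'_2)$ has at least four conjugates over $\mathbb F(p_1,p_2)$. It has just as many over $\mathbb F([x],p_1,p_2)$. Indeed, this extension is purely transcendental, because $H_x$ is a generic hyperplane through $p_1$ and $p_2$. But an automorphism fixing $[x],p_1,p_2$ fixes the first two clusters and sends $[y]$ to one of the two points of $\pi'^{-1}(a)$. This allows at most two conjugates, a contradiction.

Since $n\ge3$, we can therefore renumber so that $p'_i$ is rational over $\mathbb F(p_i)$ for $i=1,2$. By Lemma 5(i), the two points of $\pi'^{-1}(a)$ differ at every root. Hence $[y]$ is rational over both $\mathbb F([x],p_1)$ and $\mathbb F([x],p_2)$. These fields intersect in $\mathbb F([x])$, because two point stabilizers generate $S_n$. By symmetry, (8) follows.

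Thus $\pi$ and $\pi'$ are both the normalization of $\mathcal A$ in the field (8). There is consequently an automorphism $T$ of $\mathbb P^m$, necessarily linear, with $\pi'\circ T=\pi$ and $T[x]=[y]$. The quadrics defining each map have no common zero, so for some constant $c\ne0$,

$$F'_{Tw}\,\tilde F'_{Tw}=c\,F_w\tilde F_w\qquad\text{for all }w\in\mathbb C^r.$$

Both sides are products of two linear forms in $\mathbb L[w]$. By unique factorization, there is a $u\in\mathbb L$ such that $F'_{Tw}=uF_w$ for all $w$, or $F'_{Tw}=u\tilde F_w$ for all $w$. This gives (2). ∎

**Remark 1** *Connectedness of $\Omega$ is essential. The direct sum of two models on disjoint frequency bands can have many spare equations, yet the signs of its two parts can be changed independently. In particular, Theorem 1 does not cover the periodic problem of* [10].

## 3. THE EXCEPTIONAL MODELS

We now determine when $\rho=d$. If $\Omega=-\Omega$ contains the origin, we call $f\in\mathbb L$ *Hermitian* when $\overline{f(\omega)}=f(-\omega)$. Fourier transforms of real signals are Hermitian.

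**Theorem 2** *Let $K\ge2$.*

*(a) A complex model of complex dimension $K$ has $\rho=d=2K-1$ if and only if it is of the form* (3), *with $P$ complex.*

*(b) A $K$-dimensional model of Hermitian functions has $\rho=d=K$ if and only if it is of the form* (3), *with $P$ real, or of the form*

$$V=\{G\,P(B):\ P\text{ real},\ \deg P\le K,\ P(1)=cP(-1)\},\qquad c\in\mathbb R\setminus\{0\}. \tag{9}$$

*In (b), $G\ne0$ and $B$ are Hermitian, and $B$ is nonconstant and all-pass.*

The family (9) comes from the following computation. Under the substitution $s=(B-1)/(B+1)$, inverting a root becomes changing its sign. A polynomial $P$ of degree at most $n$ becomes $Y(s)=(1-s)^nP\big(\frac{1+s}{1-s}\big)$. The constant term of $Y$ is $P(1)$, and its coefficient of $s^n$ is $(-1)^nP(-1)$.

**Lemma 6** *Let $s_1,\dots,s_n$ be nonzero numbers with distinct squares, and let $1\le\nu\le n-1$. The polynomials*

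$$Y_J=\prod_{i\in J}(s+s_i)\prod_{i\notin J}(s-s_i),\qquad |J|=\nu,$$

*span a hyperplane of $\mathbb C[s]_{\le n}$. In terms of $P$, its equation is $P(1)=cP(-1)$ for some $c\neq0$.*

**Proof** The $Y_J$ are monic and have the same nonzero constant term, so they lie in such a hyperplane $\mathcal H$.

Fix $I$ with $|I|=\nu-1$, and put $R_I=\prod_{i\in I}(s+s_i)$. The $n-\nu+1$ polynomials $Y_{I\cup\{i\}}$, $i\notin I$, are linearly independent, as evaluation at the points $s_i$ shows. Since $R_I\notin\mathcal H$, they span $\mathcal H\cap R_I\,\mathbb C[s]_{\le n-\nu+1}$. This space contains $sR_I\,\mathbb C[s]_{\le n-\nu-1}$.

By Lagrange interpolation, the $R_I$ span $\mathbb C[s]_{\le\nu-1}$. So the span of the $Y_J$ contains $s\,\mathbb C[s]_{\le n-2}$. Together with any one $Y_J$, this gives all of $\mathcal H$. ∎

**Proof of Theorem 2** For (3), the function $|P(B)|^2$ is a combination of the powers $B^k$ with $|k|\le K-1$. For real $P$, it is a combination of the $K$ functions $B^k+B^{-k}$, $0\le k\le K-1$. For (9), there are $K+1$ such functions, and $P(1)^2=c^2P(-1)^2$ imposes one nontrivial linear relation on their coefficients. In each case $\rho\le d$, and Lemma 1 gives equality.

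Conversely, assume that $\rho=d$, so that $\mathcal A$ is linear.

*(a)* We first show that $V=G\cdot\mathbb C[h]_{\le K-1}$, where $h$ is nonconstant and $\bar h$ is a Möbius function of $h$. For $K=2$, write $V=G\cdot\operatorname{span}(1,h)$. Then $\rho=3$ says that $1,h,\bar h,h\bar h$ are linearly dependent, which is the claim.

Let $K\ge3$. Multiplication $\mathbb P(E)\times\mathbb P(\bar E)\to\mathcal A=\mathbb P^{2K-2}$ is a finite morphism given by bilinear forms. Its degree is $\binom{2K-2}{K-1}>2$, so some solution violates (7), with $V'=V$. By Case 1 above, $C_1$ and $C_2$ are curves. They are distinct because $V$ is complex. The argument of Case 2 shows that $\mathcal G$ induces $S_{2n}$, so the degree also equals $\binom{2n}{n}$. Hence $n=K-1$, and $C_1$ is a rational normal curve. Let $h$ be a coordinate on it. Then $\bar h$ is a coordinate on $C_2$, and Lemma 4 makes $\bar h$ a Möbius function of $h$.

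The infinitely many values of $h$ are thus fixed by an anti-Möbius map, so they lie on a circle of the Riemann sphere. Mapping that circle to the unit circle turns $h$ into an all-pass $B$. After a change of $G$, we obtain (3).

*(b)* Here $\varphi_2(\omega)=\varphi_1(-\omega)$, so $C_1=C_2=C$. By (5), $\delta=2^{K-1}$. If $\dim C\ge2$, then $K\ge3$, while Case 1 gives $\delta\le2$. So $C$ is a curve. Lemma 5 provides $\sigma$ and leaves two possibilities: either $n=K-1$, or $n=K\ge3$ and $\mathcal N$ consists of the even sets.

Let $\tilde C$ be the normalization of $C$, with its complex conjugation $\kappa$. Viewed as a meromorphic map from $\Omega$ to $\tilde C$, the map $\varphi=\varphi_1$ satisfies

$$\varphi(-\omega)=\kappa\varphi(\omega)=\sigma\varphi(\omega). \tag{10}$$

Thus $\kappa\sigma=\sigma\kappa$ on an infinite set, and hence everywhere. On a general line through the origin, $\varphi$ extends analytically to $\omega=0$. By (10), its value $p_0$ there is fixed by both $\kappa$ and $\sigma$.

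The curve $\tilde C$ is rational. This is clear if $n=K-1$. If $n=K$, moving two roots by $\sigma$ gives the linear equivalence $p_1+p_2\sim\sigma p_1+\sigma p_2$. It holds for independent generic points, and therefore for all pairs. Taking $p_2=p_0$ gives $p_1\sim\sigma p_1$, which forces genus zero.

Since $p_0$ is real, $\tilde C$ is the projective line over $\mathbb R$, and both fixed points of $\sigma$ are real. Choose a real coordinate $B$ in which they are $\pm1$. Then $\sigma(B)=1/B$. By (10), $B$ is Hermitian and all-pass as a function of $\omega$. Hence $V=\{G\,P(B):P\in U\}$, where $G$ is Hermitian and $U$ is a $K$-dimensional space of real polynomials of degree at most $n$.

If $n=K-1$, this is (3). If $n=K$, the complexification of $U$ is a hyperplane. It contains all polynomials obtained from a generic member by inverting two roots. Lemmas 2 and 6 give (9), and $c$ is real because $U$ is. ∎

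**Example 2** *Take $K=3$, $G=1$, $B=e^{-j\omega}$ and $c=1$ in* (9). *This model consists of the real sequences $(x_0,x_1,x_2,x_3)$ with $x_1+x_3=0$. It contains $(1,-4,-10,4)$ and $(2,-2,-11,2)$. Both have autocorrelation $133,-4,-26,4$ at lags $0,1,2,3$.*

We can now answer the question of the introduction.

**Corollary 1** *Consider a countable dictionary whose atoms have real-analytic Fourier transforms on $\mathbb R^D$. Let the coefficients be complex, or let both the atoms and the coefficients be real. Let $V$ be the model of $K\ge3$ linearly independent atoms. The following are equivalent.*

1. *For almost every $f\in V$, all companions of $f$ in all models of at most $K$ atoms are trivial.*
2. *In the complex case, the cross-spectra $f_k\bar f_l$ have rank at least $2K$. In the real case, the functions $f_k\bar f_l+f_l\bar f_k$ have rank at least $K+1$.*
3. *$V$ is not one of the models listed in Theorem 2.*

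**Proof** The rank in statement 2 is $\rho(V)$, so statements 2 and 3 are equivalent by Theorem 2. Statement 2 implies statement 1 by Theorem 1, applied to countably many $V'$.

It remains to find nontrivial companions in each listed model. The admissible polynomials have no common zero, including at infinity. So a trivial companion of $GP(B)$ in $V$ comes from a multiple of $P$ or of its conjugate reversal.

In the complex case, reflect one root of $P$. In the real case of (3), do the same on the set of positive measure where $P$ has a real root. In (9), reverse a real quadratic factor of $P$, which preserves $P(1)$ and $P(-1)$. Since $K\ge3$, each operation moves some but not all of the roots. Outside a null set, no root is the reflection of a root, and the resulting companion is nontrivial. ∎

For spikes, countability can be dropped. This extends the grid result of [2] to arbitrary positions, without the collision-free hypothesis of [3, 4], for almost all amplitudes.

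**Corollary 2** *Let $S\subset\mathbb R^D$ have $K$ points and not be an arithmetic progression. Almost every complex (respectively, real) spike train on $S$ is determined by its Fourier magnitude among all complex (respectively, real) trains of at most $K$ spikes, up to a constant phase, a shift and conjugate reversal.*

**Proof** We have $\rho=|S-S|$ in the complex case, and $\rho=(|S-S|+1)/2$ in the real case. Since $S$ is not a progression, $|S-S|>2K-1$. Hence $\rho>d$.

Shift a competing train so that its support $S'$ contains $0$. Then $S'$ lies in the rational span of $S-S$. Otherwise, grade the exponentials by a $\mathbb Q$-linear functional that vanishes on $S-S$ but not on $S'$. The top part of $f'\bar f'$ would be nonzero and of positive degree, whereas $f\bar f$ has degree zero. So only countably many $S'$ occur, and Theorem 1 applies to all of them at once.

Finally, $E$, $\bar E$ and $E'$ are invariant under translations in $\omega$. By its uniqueness, the factor $u$ in (2) is an eigenfunction of all translations. Since it is all-pass, it is a constant times $e^{-j\tau\cdot\omega}$ with $\tau\in\mathbb R^D$. ∎

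Example 1 of [1] shows a sparse signal that loses its sparsity when a single root is reflected. The same tools show that, almost surely, every zero entry is lost.

**Proposition 1** *Let $S\subset\{0,\dots,N-1\}$ contain $0$ and $N-1$, with $|S|\ge3$ and $\gcd S=1$. For almost every real $x$ supported on $S$, every real sequence $y_0,\dots,y_{N-1}$ with the same autocorrelation either is $\pm x$ or its reversal, or has no zero entry.*

**Proof** The map $z\mapsto[z^k]_{k\in S}$ is birational onto a curve of degree $n=N-1$. Let $x$ be generic. By Lemma 2, the roots of $X(z)=\sum_kx_kz^k$ are pairwise independent and are permuted as $S_n$.

Any $y$ other than $\pm x$ and their reversals arises by inverting $\nu$ of these roots, with $1\le\nu\le n-1$. Suppose that $y_l=0$. By conjugation, the $l$th coefficient vanishes for every choice of $\nu$ roots. By Lemma 6, it then vanishes on a hyperplane $P(1)=cP(-1)$. Here $c=\pm X(1)/X(-1)$, because $x$ and $y$ have the same Fourier magnitude.

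The set $S$ contains both even and odd numbers, so $c$ is transcendental. All coefficients $1-(-1)^kc$ of the functional $P(1)-cP(-1)$ are therefore nonzero. Its kernel is not a coordinate hyperplane, a contradiction. ∎

## 4. CONCLUSION

We have determined when almost every combination of $K\ge3$ atoms with analytic Fourier transforms can be recovered from its autocorrelation, up to trivial ambiguities. One equation beyond the number of degrees of freedom is necessary and sufficient. For complex coefficients, the uniform supports of [1] are the only obstruction, up to filtering and all-pass warping. For real signals, the family (9) must be added. These results concern exact data and exclude a null set of coefficients. They do not provide an efficient reconstruction algorithm or a bound on the sensitivity to noise.
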